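\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{weil}{Weil's bound}
\newtheorem*{linnik}{Linnik's theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\title{Proximity Gaps Fail at Distance $(\log n)^{-2/3-\varepsilon}$ from Capacity\\ on Unions of Cosets in Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every rate in $(0,1)$ and all $C,\varepsilon>0$, we construct Reed--Solomon codes of length $n$ over prime fields of size polynomial in $n$ for which proximity gaps fail, with at least $n^C$ close points on a line, at a radius $(\log n)^{-2/3-\varepsilon}$ below capacity. In fact all but one point of the line is close to the code. Earlier counterexamples with this many close points over prime fields lie $O(1/\log n)$ below capacity. Our evaluation domain is a union of at most $\log n$ cosets of a multiplicative subgroup, rather than a single subgroup; with $K$ cosets we reach distance $\Omega(K^{1/3-\varepsilon}/\log n)$. The exponent $2/3$ improves to $1/2$ over fields of quasi-polynomial size, and over fields of polynomial size under the generalized Riemann hypothesis.
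\end{abstract}

\section{Introduction}

A Reed--Solomon code $\cC=\mathrm{RS}[\F_p,\cD,k]$ of length $n=|\cD|$ has a proximity gap at radius $\delta$ if on every line $f+zg$ either all points or only a few are $\delta$-close to $\cC$. The stronger property of correlated agreement asks that many close points force $[f,g]$ to be $\delta$-close to the interleaved code $\cC^2$. Both were proved up to the Johnson bound in \cite{BCIKS20}, and conjectured there up to the capacity $1-k/n$, with ``a few'' meaning a fixed polynomial in $n$ and $1/\eta$, where $\eta=(1-k/n)-\delta$. Following the list-decoding result of \cite{BCPZZ26}, it is now known that over prime fields the number of exceptional points is polynomial in $n$ for each fixed $\eta>0$, with an exponent depending on $\eta$ \cite{Jer26,HKS26}. We ask how large $\eta$ can be while a line over a prime field still has $n^C$ exceptional points, for an arbitrary constant $C$.

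All earlier examples that we know of have $\eta=O(1/\log n)$. Those of Crites and Stewart \cite{CS25} and of Diamond and Gruen \cite{DG25} come from the volume of Hamming balls, which is large enough only when $\eta=O(1/\log p)$. Kambir\'e \cite{Kam26}, completing a sketch of Krachun and Kazanin, obtained $n^C$ exceptional points at $\eta=\Theta(1/\log n)$ for rates below $1/2$, with $\cD$ a multiplicative subgroup of a suitable prime field of polynomial size. Krachun, Kazanin and Hab\"ock \cite{KKH26} obtain $2^{\Omega(1/\eta)}$ exceptional points in the same regime. A constant $\eta$ is possible in characteristic two \cite{BCHKS25}. Over prime fields, Alrabiah, Goyal and Guruswami \cite{AGG26} found lists of any polynomial size at a constant distance from capacity. Their codes have $n=p$, however, so that a line over $\F_p$ has only $n$ points.

Our main theorem reaches $\eta=(\log n)^{-2/3-\varepsilon}$, unconditionally, at every rate, and with $p$ polynomial in $n$. The word $f$ is as far from $\cC$ as a word can be, and yet $f+zg$ is $\delta$-close to $\cC$ for every $z\neq0$. The domain is a union of at most $\log n$ cosets of a subgroup whose order is a power of two. More generally, $K$ cosets give $\eta=\Omega(K^{1/3-\varepsilon}/\log n)$. The case $K=1$ contains the theorem of \cite{Kam26}, and a bounded number of cosets already multiplies $\eta$ by any desired constant without enlarging the field. We do not improve the order $1/\log n$ for a single subgroup.

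The proof has a coding-theoretic part and an arithmetic part. The first combines known devices: split polynomials with common leading coefficients \cite{JH01,BKR10}, the substitution $X\mapsto X^m$ \cite{BCHKS25,Kam26,KKH26}, and division by $X-a$ to turn a list into a line \cite{BCHKS25,CS25}. It reduces the problem to finding $O(\log p)$ $m$-th powers in $\F_p$ with $p^{\Omega(1)}$ subsets that share their first $t$ power sums, and it gives $\eta=\Omega(t/\log p)$. Pigeonholing modulo $p$ costs a factor $p$ for each power sum, so it allows only bounded $t$. We pigeonhole in characteristic zero instead, as in the classical argument for the Prouhet--Tarry--Escott problem \cite[Chapter~XXI]{HW}, a problem connected to Reed--Solomon decoding in \cite{GGG18}. The main new step is to do this on products of powers of boundedly many linear polynomials $\Theta+1,\dots,\Theta+d$. Such products have few possible power sums, and only $d$ conditions are needed to make all of them $m$-th powers, which keeps $p$ polynomial in $n$. A character sum argument in the spirit of Cheng and Wan \cite{CW07} then makes every nonzero scalar exceptional.

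\section{Statement of the Results and Proofs}

Throughout, $\log$ has base $2$, the code $\cC=\mathrm{RS}[\F_p,\cD,k]$ consists of the evaluations on $\cD$ of polynomials of degree less than $k$, and $\Delta$ is relative Hamming distance. For $m\mid p-1$, we write $\mu_m$ for the subgroup of $\F_p^\times$ of order $m$ and $\Gamma_m$ for the subgroup of $m$-th powers. All our lines will satisfy
\begin{equation}\label{eq:far}
\Delta(f,\cC)=\Delta([f,g],\cC^2)=1-\frac kn ,
\end{equation}
so correlated agreement does not hold at any radius below capacity.

\begin{theorem}\label{thm:main}
Let $C>0$, $\rho\in(0,1)$ and $\varepsilon\in(0,\frac13)$. There is a constant $A=A(C,\varepsilon)$ such that for every sufficiently large power of two $n$, with
\[
k=\lfloor\rho n\rfloor,\qquad \delta=\Bigl(1-\frac kn\Bigr)-\frac1{(\log n)^{2/3+\varepsilon}},
\]
one can find:
\begin{itemize}
\item a prime $p\equiv1\pmod n$ with $n^C\le p-1<n^A$;
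\item a set $\cD\subset\F_p^\times$ of size $n$ which is a union of at most $\log n$ cosets of a subgroup of $\mu_n$;
\item words $f,g\in\F_p^{\cD}$ satisfying \eqref{eq:far} and
$\{z\in\F_p:\Delta(f+zg,\cC)\le\delta\}=\F_p^\times$.
\end{itemize}
\end{theorem}

We deduce this from a tradeoff in the number of cosets, which needs no special choice of prime.

\begin{theorem}\label{thm:cosets}
Let $\rho\in(0,1)$, $\varepsilon\in(0,\frac13)$ and $d=\lceil1/\varepsilon\rceil$. There are positive constants $c,K_0,n_0$, depending only on $\rho$ and $\varepsilon$, with the following property. Let $n\ge n_0$ be a power of two, let $p\equiv1\pmod n$ be any prime with $n^{2d+2}\le p\le2^{\sqrt n}$, and let $K$ be a power of two with $1\le K\le\log p$. Put
\[
k=\lfloor\rho n\rfloor,\qquad \delta=\Bigl(1-\frac kn\Bigr)-\frac{c\,K^{1/3-\varepsilon}}{\log p}.
\]
Then there are a union $\cD$ of $K$ distinct cosets of $\mu_{n/K}$ and words $f,g\in\F_p^{\cD}$ satisfying \eqref{eq:far} such that $\Delta(f+zg,\cC)\le\delta$ for at least $p/(2n)$ scalars $z$. If $K\ge K_0$, this holds for every $z\ne0$. If $K<K_0$, one can take $\cD=\mu_n$.
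\end{theorem}

A larger field, or a standard hypothesis, takes us further from capacity.

\begin{theorem}\label{thm:half}
Let $C>0$ and $\rho\in(0,1)$, and put $k=\lfloor\rho n\rfloor$.
\begin{enumerate}
\item[(a)] There is $c=c(C,\rho)>0$ with the following property. For every sufficiently large power of two $n$ and every prime $p\equiv1\pmod n$ with $p\ge n^{4(C+2)\log n}$, there are a set $\cD$ of size $n$, which is a union of $O(\log n)$ cosets of a subgroup of $\mu_n$, and words $f,g$ satisfying \eqref{eq:far}, such that
\[
\Delta(f+zg,\cC)\le\Bigl(1-\frac kn\Bigr)-\frac{c}{\sqrt{\log n\,\log\log n}}
\]
for at least $n^C$ scalars $z$. Such primes exist with $p\le n^{O(\log n)}$.
\item[(b)] Assume that for some $\sigma\in[\frac12,1)$ no Dedekind zeta function has a zero of real part greater than $\sigma$. (The generalized Riemann hypothesis is the case $\sigma=\frac12$.) Then Theorem~\ref{thm:main} holds with $(\log n)^{1/2+\varepsilon}$ in place of $(\log n)^{2/3+\varepsilon}$, with $O(\log n)$ cosets, and with $A=A(C,\varepsilon,\sigma)$.
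\end{enumerate}
\end{theorem}

\noindent\textbf{Setting parameters.}
In all the proofs, $B:=2/\min\{\rho,1-\rho\}$, so that for large $n$
\begin{equation}\label{eq:room}
n/B\le\min\{k,n-k\}.
\end{equation}
For Theorem~\ref{thm:cosets}, note that $d\ge4$ and set $K_0:=8B(2d)^{2d}$. When $K\ge K_0$, we use the following integers:
\begin{itemize}
\item $L:=\lfloor(K/8B)^{1/d}\rfloor\ge(2d)^2$, the range of the exponents in our basic configuration. It satisfies
\begin{equation}\label{eq:L}
\frac{K}{2^{d+3}B}\le L^d\le\frac K{8B}.
\end{equation}
\item $t:=\lfloor L^{(d-2)/3}/(2d)\rfloor\ge1$, the number of power sums that we fix.
\item $s$, the least power of two with $sL^d\ge\log p$, which counts rotated copies of the configuration. As $L^d<K\le\log p$, we have $sL^d<2\log p$, and hence $sK\le2^{d+4}B\log p$.
\item $m:=n/(sK)$. Since $\log p\le\sqrt n$, this is a power of two with $m\ge2$ once $n$ is large.
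\end{itemize}
We have $t\ge (L^d)^{1/3-2/(3d)}/(4d)$ and $2/(3d)\le\varepsilon$. So \eqref{eq:L} gives a constant $c_1=c_1(\rho,\varepsilon)>0$ with
\begin{equation}\label{eq:gap}
\frac{tm}{n}=\frac{t}{sK}\ge\frac{c_1K^{1/3-\varepsilon}}{\log p}.
\end{equation}
We take $c:=\min\{c_1,\,1/(8BK_0^{1/3})\}$. The four lemmas below are stated for general values of the parameters, since we reuse most of them for Theorem~\ref{thm:half}.

\medskip
\noindent\textbf{Constructing the Line.}
Let $Z$ be a finite subset of a commutative ring and let $t\ge1$. Call a family $\cF$ of subsets of $Z$ \emph{$t$-balanced} if for each $j=0,1,\dots,t-1$ the sum $\sum_{v\in S}v^j$ is the same for all $S\in\cF$. The case $j=0$ says that all members have the same size.

The property is preserved by any dilation, translation or ring homomorphism that is injective on $Z$; for translations this follows from the binomial theorem. Moreover, if $\cF_1,\dots,\cF_e$ are $t$-balanced families on pairwise disjoint sets, then their \emph{product} $\{S_1\cup\dots\cup S_e:S_i\in\cF_i\}$ is $t$-balanced and has $\prod_i|\cF_i|$ members.

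For $S\subset Z\subset\Gamma_m$ we write
\[
P_S(Y):=\prod_{v\in S}(Y-v),\qquad Z^{1/m}:=\{x\in\F_p:x^m\in Z\},
\]
so that $|Z^{1/m}|=m|Z|$. The division by $X-a$ in the next lemma, and the averaging over $a$, follow \cite[Theorem~1.9]{BCHKS25} and \cite[Theorem~2]{CS25}.

\begin{lemma}\label{lem:line}
Let $m\mid p-1$ and $1\le t\le p$, and let $\cF$ be a $t$-balanced family on $Z\subset\Gamma_m$ with $|\cF|\ge2$. Let $\cD\subset\F_p$ be a set of size $n$ containing $Z^{1/m}$, and suppose that $m|Z|\le\min\{k,n-k\}$.
\begin{enumerate}
\item[(i)] For every $a\in\F_p\setminus\cD$ there are $\kappa\in\F_p^\times$ and words $f,g$ satisfying \eqref{eq:far} such that
\[
\Delta\Bigl(f+\frac{\kappa}{P_S(a^m)}\,g,\ \cC\Bigr)\le\Bigl(1-\frac kn\Bigr)-\frac{tm}n\qquad\text{for all }S\in\cF.
\]
\item[(ii)] If $p\ge n^2$, then for some $a\in\F_p\setminus\cD$ the map $S\mapsto P_S(a^m)$ takes at least $\frac12\min\{|\cF|,p/n\}$ values.
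\end{enumerate}
\end{lemma}

\begin{proof}
Let $r$ be the common size of the members of $\cF$. Since $t-1<p$, Newton's identities show that the members have the same elementary symmetric functions of degrees $1,\dots,t-1$. For $S\ne S'$ in $\cF$, the nonzero polynomial $P_S-P_{S'}$ therefore has degree at most $r-t$. In particular $r\ge t$.

The integer $u:=k-(r-t)m$ satisfies $0\le u\le k\le n-m|Z|$. We can thus choose a monic polynomial $V$ of degree $u$ with $u$ distinct roots in $\cD\setminus Z^{1/m}$. Put
\[
\Lambda_S(X):=V(X)\,P_S(X^m).
\]
This polynomial has degree $u+rm=k+tm$, and its roots are distinct and all lie in $\cD$. For $S\neq S'$, the difference $\Lambda_S-\Lambda_{S'}$ is nonzero of degree at most $u+(r-t)m=k$.

(i) Let $\Lambda$ be any one of the $\Lambda_S$, and define on $\cD$
\[
f(x):=\frac1{x-a},\qquad g(x):=\frac{\Lambda(x)-\Lambda(a)}{x-a}.
\]
Given $S\in\cF$, let $R:=\Lambda-\Lambda_S$. Then $H:=(R(X)-R(a))/(X-a)$ is a polynomial of degree less than $k$. At each root $x$ of $\Lambda_S$,
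\[
H(x)=\frac{\Lambda(x)-\Lambda(a)+\Lambda_S(a)}{x-a}=g(x)+\Lambda_S(a)f(x).
\]
Since $a\notin\cD$, we have $\Lambda_S(a)\ne0$. So $f+g/\Lambda_S(a)$ agrees with the codeword $H/\Lambda_S(a)$ on $k+tm$ points. This is the stated bound, with $\kappa=1/V(a)$.

If $f$ agrees at $x$ with a polynomial $H'$ of degree less than $k$, then $x$ is a root of $(X-a)H'-1$, which is nonzero and has degree at most $k$. Hence $\Delta([f,g],\cC^2)\ge\Delta(f,\cC)\ge1-k/n$. Interpolating $f$ and $g$ on any $k$ points gives equality, which proves \eqref{eq:far}.

(ii) Choose $S,S'\in\cF$ and $a\in\F_p\setminus\cD$ uniformly and independently. As $V(a)\neq0$, the equality $P_S(a^m)=P_{S'}(a^m)$ is equivalent to $\Lambda_S(a)=\Lambda_{S'}(a)$. Its probability is at most
\[
\frac1{|\cF|}+\frac{k}{p-n}\le\frac1{|\cF|}+\frac np,
\]
where we used $k\le n-1$ and $p\ge n^2$. Some fixed $a$ obeys the same bound. For this $a$, Cauchy--Schwarz shows that the number of values is at least the reciprocal of the bound.
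\end{proof}

\noindent\textbf{Counting the Power Sums.}
We first find a large balanced family in the polynomial ring $\mathbb Z[\Theta]$, on the set
\[
G:=\Bigl\{\prod_{i=1}^d(\Theta+i)^{e_i}:\ 0\le e_1,\dots,e_d<L\Bigr\},\qquad|G|=L^d.
\]

\begin{lemma}\label{lem:sums}
If $1\le t\le L^{(d-2)/3}/(2d)$, then $G$ carries a $t$-balanced family with at least $2^{L^d/2}$ members.
\end{lemma}

\begin{proof}
Every $h\in G$ has degree less than $dL$. Its coefficients are nonnegative and sum to $h(1)\le(d+1)^{dL}\le2^{d^2L}$. So for $S\subset G$ and $0\le j\le t-1$, the polynomial $\sum_{h\in S}h^j$ has degree less than $tdL$, and each of its coefficients is a nonnegative integer of size at most
\[
L^d\,2^{(t-1)d^2L}<2^{td^2L}.
\]
The $t$ power sums of $S$ are described by $t\cdot tdL$ such coefficients. Together they take at most $2^{t^3d^3L^2}\le2^{L^d/8}$ values. There are $2^{L^d}$ subsets $S$, and we keep those with the most common value.
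\end{proof}

\noindent\textbf{Specializing to $\F_p$.}
To use Lemma~\ref{lem:line}, we must substitute for $\Theta$ a value at which all of $G$ lands in $\Gamma_m$. We extend every multiplicative character of $\F_p$, including the trivial one, by $\chi(0)=0$, and use the following estimate \cite[Theorem~5.41]{LN}.

\begin{weil}
Let $\chi$ be a multiplicative character of $\F_p$ of order $e>1$. Suppose that $Q\in\F_p[X]$ is not a constant multiple of an $e$-th power and has at most $M$ distinct roots in $\overline{\F}_p$. Then
$\bigl|\sum_{y\in\F_p}\chi(Q(y))\bigr|\le(M-1)\sqrt p$.
\end{weil}

The next lemma is a standard consequence.

\begin{lemma}\label{lem:theta}
Let $m\ge2$ divide $p-1$ and let $1\le d<p$. At least $p/m^d-d\sqrt p$ elements $\theta\in\F_p$ satisfy $\theta+1,\dots,\theta+d\in\Gamma_m$.
\end{lemma}

\begin{proof}
Let $\chi$ have order $m$. The indicator function of $\Gamma_m$ on $\F_p$ is $y\mapsto\frac1m\sum_{e=1}^m\chi(y^e)$, so the number of such $\theta$ is
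\[
\frac1{m^d}\sum_{1\le e_1,\dots,e_d\le m}\ \sum_{\theta\in\F_p}\chi\Bigl(\prod_{i=1}^d(\theta+i)^{e_i}\Bigr).
\]
The inner sum is $p-d$ if every $e_i$ equals $m$. Otherwise Weil's bound shows that its absolute value is at most $(d-1)\sqrt p$. Since $d/m^d\le1$, the claim follows.
\end{proof}

\noindent\textbf{Reaching Every Scalar.}
Lemma~\ref{lem:line}(ii) is enough to produce $n^C$ close points. To get all nonzero scalars, we take eight random dilates of the configuration.

\begin{lemma}\label{lem:all}
Let $p\ge1000$ and $m\mid p-1$. Let $\cF$ be a $t$-balanced family on $Z\subset\Gamma_m$ with $|\cF|\ge\sqrt p$ and $m|Z|\le p^{1/6}$. Then there are $\lambda_1,\dots,\lambda_8\in\Gamma_m$ such that the sets $\lambda_iZ$ are pairwise disjoint, their union $Z'$ does not contain $1$, and $Z'$ carries a $t$-balanced family $\cF'$ with
$\{P_S(1):S\in\cF'\}=\F_p^\times$.
\end{lemma}

\begin{proof}
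For $S\in\cF$ and a multiplicative character $\chi$, put
\[
Q_S(y):=\prod_{v\in S}(1-vy^m),\qquad\Phi_\chi(y):=\frac1{|\cF|}\sum_{S\in\cF}\chi(Q_S(y)).
\]
Suppose that $\chi$ has order $e>1$, and let $S\ne S'$ be members of $\cF$. They have equal size, so some $v$ lies in $S\setminus S'$. Each root of $1-vy^m$ is then a simple root of $Q_SQ_{S'}^{e-1}$, a polynomial with at most $m|Z|$ distinct roots. Weil's bound therefore applies to
$\chi(Q_S(y))\overline{\chi(Q_{S'}(y))}=\chi\bigl(Q_S(y)Q_{S'}(y)^{e-1}\bigr)$.
For uniform $y\in\F_p$ we obtain
\[
\mathbb E\,|\Phi_\chi(y)|^2\le\frac1{|\cF|}+\frac{m|Z|-1}{\sqrt p}\le\frac{m|Z|}{\sqrt p}\le p^{-1/3},
\]
and so $\mathbb E\,|\Phi_\chi(y)|\le p^{-1/6}$.

Choose $y_1,\dots,y_8\in\F_p$ uniformly and independently, and set $\lambda_i:=y_i^m$. The quantity
\[
\Sigma:=\sum_{\chi\text{ nontrivial}}\ \prod_{i=1}^8|\Phi_\chi(y_i)|
\]
has expectation at most $p\cdot p^{-8/6}=p^{-1/3}$. We exclude three events:
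\begin{itemize}
\item $\Sigma\ge1$, which has probability at most $p^{-1/3}$;
\item $y_i=0$ or $1\in\lambda_iZ$ for some $i$, which has probability at most $8(1+p^{1/6})/p$;
\item $\lambda_iZ$ meets $\lambda_jZ$ for some $i<j$, which has probability at most $28\,m|Z|^2/p\le28\,p^{-2/3}$.
\end{itemize}
For $p\ge1000$ these bounds sum to less than $1$, so we may fix $y_1,\dots,y_8$ avoiding all three.

Let $\cF'$ be the product of the dilated families $\lambda_i\cF$. Its member $S=\bigcup_i\lambda_iS_i$ has $P_S(1)=\prod_iQ_{S_i}(y_i)$, which is nonzero because $1\notin Z'$. By orthogonality, for each $b\in\F_p^\times$ the proportion of $S\in\cF'$ with $P_S(1)=b$ is
\[
\frac1{p-1}\sum_\chi\overline{\chi(b)}\prod_{i=1}^8\Phi_\chi(y_i)\ge\frac{1-\Sigma}{p-1}>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cosets}]
Suppose first that $K\ge K_0$, and take $L,t,s,m$ as set above.

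Since $p\ge n^{2d+2}$ and $m\le n$, Lemma~\ref{lem:theta} gives at least $(n-d)\sqrt p\ge(n-d)n^{d+1}$ values of $\theta$ with $\theta+1,\dots,\theta+d\in\Gamma_m$. For distinct $h,h'\in G$, the polynomial $h^s-h'^s$ is nonzero in $\F_p[\Theta]$ by unique factorization, and has degree less than $sdL$. These polynomials have at most $L^{2d}\cdot sdL\le dn^3$ roots altogether, because $sL^d\le n$. For large $n$ we can therefore choose one of our values $\theta$ that is not such a root.

The cosets $h(\theta)\mu_s$, for $h\in G$, are then distinct. They lie in $\Gamma_m$, since $h(\theta)$ is a product of elements of $\Gamma_m$ and $\mu_s=\{x^m:x\in\mu_{ms}\}$. Let $Z$ be their union, so that $|Z|=sL^d$. Equivalently, $Z$ is the disjoint union over $\xi\in\mu_s$ of the sets $\{\xi h(\theta):h\in G\}$. By Lemma~\ref{lem:sums}, each of these $s$ sets carries a $t$-balanced family of size at least $2^{L^d/2}$. Their product $\cF$ is $t$-balanced, and
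\[
|\cF|\ge2^{sL^d/2}\ge\sqrt p,\qquad m|Z|=\frac{nL^d}{K}\le\frac n{8B}\le p^{1/6}.
\]

Let $Z'$ and $\cF'$ be given by Lemma~\ref{lem:all}. The set $Z'\subset\Gamma_m$ is a union of $8L^d\le K$ cosets of $\mu_s$ and does not contain $1$. Hence $(Z')^{1/m}$ is a union of $8L^d$ cosets of $\mu_{ms}=\mu_{n/K}$ and does not contain $1$. There are $K(p-1)/n>K$ such cosets in $\F_p^\times$, so we can enlarge $(Z')^{1/m}$ to a union $\cD$ of exactly $K$ cosets with $1\notin\cD$.

We have $m|Z'|\le n/B\le\min\{k,n-k\}$ by \eqref{eq:room}, and $t\le L^d<p$. Apply Lemma~\ref{lem:line}(i) to $\cF'$ with $a=1$. As $S$ runs over $\cF'$, the scalar $\kappa/P_S(1)$ takes every value in $\F_p^\times$. By \eqref{eq:gap}, each of the resulting words is $\delta$-close to $\cC$.

Now suppose that $K<K_0$, and let $\cD=\mu_n$. Put $N:=2\lceil\log p\rceil$, and let $m$ be the largest power of two with $mN\le n/B$, which exists for large $n$. Let $Z$ consist of any $N$ elements of $\mu_{n/m}\subset\Gamma_m$, so that $Z^{1/m}\subset\cD$. The subsets of $Z$ of size $N/2$ form a $1$-balanced family with at least $2^{N/2}\ge p$ members. Lemma~\ref{lem:line} gives words satisfying \eqref{eq:far} and at least $p/(2n)$ close points, at a radius below capacity by
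\[
\frac mn>\frac1{2BN}\ge\frac1{8B\log p}\ge\frac{cK^{1/3-\varepsilon}}{\log p}.\qedhere
\]
\end{proof}

\noindent\textbf{Choosing the Prime.}
Theorem~\ref{thm:cosets} applies to every prime $p\equiv1\pmod n$ in a wide range, so the basic form of Linnik's theorem is enough \cite[Chapter~18]{IK}.

\begin{linnik}
There is an absolute constant $\ell$ such that for every $q\ge2$ some prime $p\equiv1\pmod q$ satisfies $p<q^{\ell}$.
\end{linnik}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A':=\max\{2\lceil2/\varepsilon\rceil+2,\ \lceil C\rceil+2\}$ and $A:=\ell A'$. Linnik's theorem with $q=n^{A'}$ gives a prime $p\equiv1\pmod n$ with $n^{A'}<p<n^A$. For large $n$ we have $p\le2^{\sqrt n}$, and the largest power of two $K\le\log n$ exceeds any given constant. Apply Theorem~\ref{thm:cosets} with this $K$ and with $\varepsilon/2$ in place of $\varepsilon$. Every $z\neq0$ gives a close point, at a radius below capacity by at least
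\[
\frac{c\,(\frac12\log n)^{1/3-\varepsilon/2}}{A\log n}\ge\frac1{(\log n)^{2/3+\varepsilon}}
\]
for large $n$. The point $z=0$ is not $\delta$-close, by \eqref{eq:far}.
\end{proof}

With the same prime and $K=1$, Theorem~\ref{thm:cosets} gives $p/(2n)\ge n^C$ close points on $\cD=\mu_n$ at distance $\Omega(1/\log n)$ from capacity. This recovers the theorem of \cite{Kam26}, for all rates in $(0,1)$.

\medskip
\noindent\textbf{Reaching the Exponent $1/2$.}
The count in Lemma~\ref{lem:sums} has an exponent cubic in $t$, because both the degree and the bit length of the coefficients of the $j$-th power sum grow with $j$. For sets of integers the exponent is only quadratic. In exchange, it is harder to place such sets inside $\Gamma_m$.

\begin{proof}[Proof of Theorem~\ref{thm:half}(a)]
Put
\[
N:=\lceil2(C+1)\log n\rceil,\qquad t:=\Bigl\lfloor\sqrt{N/(2\log(2N))}\Bigr\rfloor,
\]
and let $m$ be the largest power of two with $mN\le n/B$. For large $n$ we have $t\ge1$ and $m\ge2$.

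For $j<t$, the $j$-th power sum of a subset of $\{1,\dots,N\}$ is an integer in $[0,N^t]$. These $t$ sums together take at most $(2N)^{t^2}\le2^{N/2}$ values. So $\{1,\dots,N\}$ carries a $t$-balanced family with at least $2^{N/2}\ge n^{C+1}$ members.

The hypothesis on $p$ gives $\sqrt p\ge n^N>Nm^N$. By Lemma~\ref{lem:theta} with $d=N$, there is $\theta$ such that $Z:=\{\theta+1,\dots,\theta+N\}\subset\Gamma_m$. Reduce the family modulo $p$ and translate it by $\theta$. Let $\cD\supset Z^{1/m}$ be a union of $n/m<2BN$ cosets of $\mu_m$. By \eqref{eq:room}, Lemma~\ref{lem:line} applies. It gives at least $\frac12n^{C+1}\ge n^C$ close points, at a radius below capacity by
\[
\frac{tm}n>\frac t{2BN}=\Omega\Bigl(\frac1{\sqrt{\log n\,\log\log n}}\Bigr).
\]
Linnik's theorem with $q=n^{\lceil4(C+2)\log n\rceil}$ provides an admissible prime of size $n^{O(\log n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}(b)]
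Let $d:=\lceil1/\varepsilon\rceil$, let $q_1=2,q_2,\dots,q_d$ be the first $d$ primes, and let $W$ be their product. Set
\[
x:=n^{A'},\qquad A':=\max\Bigl\{6,\ C+1,\ \frac{d+3}{1-\sigma}\Bigr\}.
\]
We first show, by the usual argument for the effective Chebotarev theorem, that there is a prime $p\in[x,2x]$ with $p\equiv1\pmod n$ and $q_1,\dots,q_d\in\Gamma_n$.

The field $E:=\mathbb Q(e^{2\pi i/n},q_1^{1/n},\dots,q_d^{1/n})$ is Galois over $\mathbb Q$, has degree $\nu\le n^{d+1}$, and is unramified outside $q_1,\dots,q_d$. By \cite[Proposition~6]{Ser81}, its absolute discriminant $D_E$ satisfies $\ln D_E\le\nu(\ln W+\ln\nu)=O(n^{d+2})$.

Fix a smooth function $\varphi\ge0$, supported in $[1,2]$ and not identically zero. Its Mellin transform $\widetilde\varphi$ is entire and decays faster than any power in vertical strips. Mellin inversion gives
\[
\Psi:=\sum_{\mathfrak p}\sum_{j\ge1}\varphi\Bigl(\frac{\mathrm N\mathfrak p^{\,j}}x\Bigr)\ln\mathrm N\mathfrak p
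=-\frac1{2\pi i}\int_{\operatorname{Re}w=2}\frac{\zeta_E'}{\zeta_E}(w)\,\widetilde\varphi(w)\,x^w\,dw,
\]
where $\mathfrak p$ runs over the prime ideals of $E$. We use two estimates from \cite[Sections~5 and~6]{LO77}. The number of nontrivial zeros of $\zeta_E$ with imaginary part in $[T,T+1]$, and the size of $\zeta_E'/\zeta_E$ at $-\frac12+iT$, are both $O(\ln D_E+\nu\ln(|T|+2))$, with absolute implied constants.

Move the contour to $\operatorname{Re}w=-\frac12$. It crosses the pole at $1$, the nontrivial zeros, which have real part at most $\sigma$, and a zero of order at most $\nu$ at $0$. Hence
\[
\Psi=\widetilde\varphi(1)\,x+O(x^\sigma n^{d+2})=\widetilde\varphi(1)\,x+O(x/n).
\]
The terms of $\Psi$ in which $\mathrm N\mathfrak p^{\,j}$ is not a rational prime contribute $O(\nu\sqrt x\ln x)=O(x/n)$. Since $\widetilde\varphi(1)>0$, for large $n$ some $\mathfrak p$ has prime norm $p\in[x,2x]$. Its residue field $\F_p$ contains a primitive $n$-th root of unity and a nonzero $n$-th root of each $q_i$, as required. In particular $n^C\le p-1<n^A$ with $A:=A'+1$.

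Now put
\[
L:=\lceil(\log p)^{1/d}\rceil,\qquad t:=\Bigl\lfloor\sqrt{L^{d-1}/(2\log W)}\Bigr\rfloor,
\]
and let $m$ be the largest power of two with $8mL^d\le n/B$. Consider the $L^d$ integers $\prod_iq_i^{e_i}$ with $0\le e_i<L$. For $j<t$, the $j$-th power sum of any subset of them is at most $L^dW^{(t-1)L}<W^{tL}$. These $t$ sums together take at most $W^{t^2L}\le2^{L^d/2}$ values. So there is a $t$-balanced family with at least $2^{L^d/2}\ge\sqrt p$ members.

For large $n$, our $L^d$ integers are smaller than $W^L<p$. They therefore reduce to a set $Z\subset\Gamma_n\subset\Gamma_m$ of size $L^d$, and $m|Z|\le n\le p^{1/6}$. Take $Z'$ and $\cF'$ from Lemma~\ref{lem:all}. Enlarge $(Z')^{1/m}$ to a union $\cD$ of $n/m<16BL^d=O(\log n)$ cosets of $\mu_m$ with $1\notin\cD$. By \eqref{eq:room} and Lemma~\ref{lem:line}(i) with $a=1$, there are words satisfying \eqref{eq:far} for which every $z\ne0$ gives a close point, at a radius below capacity by
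\[
\frac{tm}n>\frac{t}{16BL^d}=\Omega\bigl(L^{-(d+1)/2}\bigr)=\Omega\bigl((\log n)^{-1/2-1/(2d)}\bigr).
\]
Since $1/(2d)\le\varepsilon/2$, this exceeds $(\log n)^{-1/2-\varepsilon}$ for large $n$.
\end{proof}

\end{document}
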